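# Rank Aggregation with a Constant Number of Comparisons per Edge on Every Graph of Dimension Greater than Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bradley–Terry–Luce (BTL) ranking on an arbitrary graph whose edges are each compared $k$ times. Existing guarantees for poorly expanding graphs need $k$ to grow with the number of items. We give a polynomial-time estimator of any log-weight ratio whose mean square error is $O(\Theta/k)$, where $\Theta=\sum_n\Phi(n)^{-2}$ and $\Phi$ is the isoperimetric profile of the graph. Neither the number of items nor the spectral gap appears. On all bounded-degree graphs of isoperimetric dimension greater than two, the minimax error is therefore of order $1/k$ for every pair and every $k$. Dimension two does not suffice. The main tool is a convergent expansion of weight ratios, valid on every network of small effective resistance. For Poisson point counts, it gives the optimal error under a condition on resistance alone.

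## 1. Introduction

A ranking built from pairwise comparisons has to order many items that never met. Their relative strength must be inferred through the comparison graph, and small errors on edges can accumulate over long distances. This matters most when the graph is local, as in regional competitions.

Borkar, Karamchandani and Mirani [1] take empirical log-odds on the edges and solve the resulting linear system by the randomized Kaczmarz method. If the log-odds were unbiased, the mean square error between items $s$ and $t$ would be of order $\Omega_{st}/k$, where $\Omega_{st}$ is the effective resistance. On a three-dimensional grid $\Omega_{st}$ is bounded, so a constant number of comparisons per edge would suffice. But no function of $k$ comparisons is unbiased for the log-odds, and biases add up along paths. Does the prediction of the linear model survive when $k$ stays fixed and the graph grows?

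We show that it does whenever the isoperimetry of the graph forces the resistances to be bounded (Theorem 2). On such graphs with bounded degrees, $O(N/\varepsilon^2)$ comparisons give normalized weight error $\varepsilon$ for $N$ items, with no logarithmic factor.

The parameter $\Theta$ is at least half the largest resistance. It has the same order as that resistance on paths, cubic grids of every dimension and regular expanders, but it can be larger. We can replace it by resistance for Poisson point counts (Theorem 3). We have not proved this for binary outcomes.

### 1.1 Related work

Let $M$ be the number of edges and $\lambda_2$ the Laplacian spectral gap. The error bounds in [1] and for Rank Centrality [2] depend on a spectral gap. So do those of Shah et al. [3], which are optimal on expanders. Shah et al. conjectured that the trace of the Laplacian pseudoinverse gives the squared Euclidean risk in general.

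Hendrickx, Olshevsky and Saligrama [4] identified resistance as the right quantity for large $k$. On a grid, their theorem needs $k\gtrsim M\log^2N$. Chen [5] obtained resistance bounds for maximum likelihood under a self-consistency condition. The recent general results of Han, Luo and Xu [6] and of Yang and Ma [7] assume $k\lambda_2\gg\log^2N$ and $k\lambda_2\gtrsim\log N$, respectively. On the three-dimensional grid, both need $k\gg N^{2/3}$. These results control all pairs simultaneously. We bound the mean square error of each pair, which remains meaningful for constant $k$.

Several ideas below come from elsewhere.

- The estimator eliminates nuisance parameters through sufficient statistics, as in conditional likelihood [8].
- Unpredictable paths [9] were used in [10] to pass multiplicative information across lattices. Our expansion plays that role on general networks.
- The proof of the expansion uses Hadamard's variational formula and the energy inequality for increasing processes [11].
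- The passage from isoperimetry to resistance follows [12, 13].
- The cut count in Lemma 2 is a finite version of a theorem of Easo, Severo and Tassion [14].

## 2. The problem and the algorithm

Let $G=(V,E)$ be a connected graph. Item $i$ has weight $w_i>0$, and $\max_{i,j}w_i/w_j\le b$ for a known $b>1$. On each edge $e=(i,j)$ we make $k$ comparisons, each won by $i$ with probability $w_i/(w_i+w_j)$. All comparisons are independent. Let $X_e$ be the number won by $i$. We wish to estimate $\theta_{st}=\log(w_s/w_t)$.

Let $d_i$ be the total number of wins of $i$, and write $z^d=\prod_i z_i^{d_i}$. Let $\mathcal N(d)$ count the ways of assigning winners to the $kM$ comparisons that produce $d$. The law of $d$ is
$$P(d)=\mathcal N(d)\,w^d\prod_{(i,j)\in E}(w_i+w_j)^{-k}.$$
Our estimator measures the effect of moving one win from $s$ to $t$:
$$\hat\theta_{st}=\log\frac{\mathcal N(d-\mathbf e_s+\mathbf e_t)}{\mathcal N(d)},\qquad\text{clipped to }[-\log b,\log b].\tag{1}$$

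Form the $0$–$1$ matrix with one row per comparison and $d_i$ columns for item $i$, with a one wherever the item takes part in the comparison. Its permanent is $\mathcal N(d)\prod_i d_i!$. Such permanents admit a fully polynomial randomized approximation scheme [15]. Hence (1) can be computed to any inverse-polynomial accuracy in randomized polynomial time.

## 3. Convergence of the expansion

We first consider a general connected network with edge resistances $r_e>0$ and a root $t$. Let $\Gamma$ be the metric graph in which $e$ is a segment of length and resistance $r_e$. Let $R(x,y)$ denote effective resistance, and put
$$\epsilon=\max_{x,y\in\Gamma}R(x,y)\le\max_{i,j\in V}R(i,j)+\max_e r_e .$$

Introduce a variable $\xi_{pq}$ for each oriented edge. Consider polynomials $W=\sum_AW(A)\prod_{(p,q)\in A}\xi_{pq}$, where each set $A$ contains at most one orientation of each edge. Define
$$\|W\|^2=\sum_AW(A)^2\prod_{e\in A}r_e .$$
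We say that $W$ *represents* the vertex $j$ if the substitution $\xi_{pq}=z_p/z_q-1$ turns it into $z_j/z_t$. Its constant term is then $1$. Multiplying along a path gives a representation, but its norm is exponential in the length of the path.

**Lemma 1.** *Let $f$ be a unit flow from $j$ to $t$. For each edge $e$ with $f_e\ne0$, choose an orientation $(p,q)$ and a representation $W_e$ of $q$ that does not use $e$. Suppose these edges are divided into $m$ groups so that, of any two edges in a group, one is unused by the representation chosen for the other. Then $W=1+\sum_ef_{pq}\xi_{pq}W_e$ represents $j$, and*
$$\|W\|^2\le1+m\sum_er_ef_e^2\|W_e\|^2 .$$

*Proof.* After substitution, $W=1+\sum_e f_{pq}(z_p-z_q)/z_t=z_j/z_t$. Two summands in the same group have no monomial in common, so they are orthogonal. Apply Cauchy–Schwarz across the groups. ∎

**Theorem 1.** *If $\epsilon\le2^{-34}$, every vertex $s$ has a representation with*
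$$\|W\|^2\le1+2R(s,t).$$

The proof is in Appendix A. It applies Lemma 1 recursively. To obtain orthogonality, it sweeps through the network and lets each $W_e$ use only the part not yet swept. That part can have very large resistances, and controlling them is the main difficulty.

## 4. Error Analysis

A *bond* is the edge boundary $\partial S$ of a set $S$ such that $S$ and $V\setminus S$ are both nonempty and connected. Let $\operatorname{vol}S$ be the sum of the degrees in $S$. With $\min\emptyset=\infty$, define
$$\Phi(x)=\min\{|\partial S|:\ \partial S\text{ a bond},\ \operatorname{vol}S\ge x,\ \operatorname{vol}(V\setminus S)\ge x\},\qquad \Theta=\sum_{n\ge1}\Phi(n)^{-2}.$$
Let $\Omega_{st}$ be the effective resistance in $G$ with unit resistors, and let $\Omega=\max_{s,t}\Omega_{st}$.

**Theorem 2.** *For each $b>1$ there is a constant $C_b$ such that, for every connected graph, every $k\ge C_b$, all weights of dynamic range at most $b$, and every pair $s,t$,*
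$$\mathbb E(\hat\theta_{st}-\theta_{st})^2\le C_b\,\frac{\Theta}{k}.$$

We use the following count, proved in Appendix B.

**Lemma 2.** *Let $K=2400(1+\Omega)^2$. At most $\Omega_{st}K^n$ bonds of size $n$ separate $s$ from $t$. In particular, at most $K^n$ bonds of size $n$ contain a given edge.*

*Proof of Theorem 2.* We proceed through four claims. The aim is to show that moving one win from $s$ to $t$ barely changes the law of $d$. Constants $C,c>0$ depend only on $b$.

**Claim 1.** *Suppose that functions $\alpha,\beta$ of the data satisfy*
$$z_s\,\mathbb E[\alpha z^d]=z_t\,\mathbb E[\beta z^d]\quad\text{for all positive }z.\tag{2}$$
*Then $\mathbb E(\hat\theta_{st}-\theta_{st})^2\le C\,[\mathbb E(\alpha-1)^2+\mathbb E(\beta-1)^2]$.*

The functions $\alpha,\beta$ may depend on $w$, since the estimator does not use them.

*Proof.* Let $P_j$ be the law of $d+\mathbf e_j$. Put $\bar\alpha(D)=\mathbb E[\alpha\mid d+\mathbf e_s=D]$ and $\bar\beta(D)=\mathbb E[\beta\mid d+\mathbf e_t=D]$. Comparing coefficients in (2) gives $\bar\alpha P_s=\bar\beta P_t$. Thus $P_s-P_t=(1-\bar\alpha)P_s+(\bar\beta-1)P_t$, and Cauchy–Schwarz and Jensen give
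$$\sum_D\frac{(P_s-P_t)^2}{P_s+P_t}\le\mathbb E(\alpha-1)^2+\mathbb E(\beta-1)^2 .$$
Let $\Lambda=P(d-\mathbf e_s+\mathbf e_t)/P(d)$. The left side is at least $\mathbb E[(\Lambda-1)^2/(\Lambda+1)]$. Before clipping, (1) equals $\theta_{st}+\log\Lambda$. The squared error is therefore at most
$$\min\{\log^2\Lambda,\,4\log^2b\}\le C(\Lambda-1)^2/(\Lambda+1).\qquad∎$$

An edge on which one item won every comparison cannot pass a further win to that item. We therefore need a good subgraph that avoids such edges.

For a nonempty $T\subset V\setminus\{t\}$ that is connected in $G$, let $T^*$ be the complement of the component of $t$ in $G-T$. Then $\partial T^*$ is a bond, and each of its edges has exactly one end in $T$. Call a subgraph $\mathcal K$ containing $t$ a *core* if it contains at least a quarter of $\partial T^*$ for every such $T\subset V(\mathcal K)$.

**Claim 2.** *A core is connected, and each of its vertices has resistance at most $32\Theta$ to $t$ within the core. Also, $\Omega\le2\Theta$.*

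*Proof.* A component that misses $t$ would violate the definition.

Send a unit current from $j$ to $t$ in $\mathcal K$, and extend the voltage $g$ linearly along the edges. Fix a level $a$ between $g(t)$ and $g(j)$ that is not attained at a vertex. By the maximum principle, the vertex set $T=\{g>a\}$ and its complement in $\mathcal K$ are connected. They lie on opposite sides of $\partial T^*$.

Let $m(a)$ be the total length on which $g>a$, and let $m_0$ be the number of edges of $\mathcal K$. The two sides have volumes at least $m(a)$ and $m_0-m(a)$. So the number $n_a$ of core edges crossing the level is at least $\frac14\Phi(\min\{m(a),m_0-m(a)\})$. Their currents $I_e$ sum to one, whence $-m'(a)=\sum_e1/I_e\ge n_a^2$. Therefore
$$g(j)-g(t)\le\int\frac{-m'(a)}{n_a^2}\,da\le32\int_0^\infty\Phi(x)^{-2}dx=32\Theta .$$
For $\mathcal K=G$ the factor $\frac14$ is absent. ∎

**Claim 3.** *Close each edge independently with probability $\delta\le(8K)^{-4}$. Except with probability $8K\delta^{1/4}\Omega_{st}$, some core of open edges contains $s$.*

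*Proof.* Start with $U=V$. For a connected $T\subset U\setminus\{t\}$, call an edge of $\partial T^*$ *live* if it is open and has both ends in $U$. While some $T$ has fewer than $\frac14|\partial T^*|$ live edges, replace $U$ by $U\setminus T^*$. At the end, $U$ with its open edges is a core.

The chosen sets $T_1,T_2,\dots$ are disjoint, so an edge lies in at most two of the bonds $\partial T_i^*$. Consider an open edge of $\partial T_i^*$ that is not live at step $i$. Its outer end was removed at an earlier step $j$, so it was a live edge of $\partial T_j^*$ at that step.

If $s$ is removed, some chosen bond separates $s$ from $t$. Take its connected cluster among the chosen bonds, where two bonds are adjacent if they share an edge. Let $\Sigma$ be the sum of the sizes of the bonds in the cluster. Their union has between $\Sigma/2$ and $\Sigma$ edges, of which at most $\Sigma/4$ are open. Thus at least $\Sigma/4$ are closed. For a fixed cluster this has probability at most $x^\Sigma$, where $x=2\delta^{1/4}\le1/(4K)$.

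A cluster is specified by a rooted tree of bonds in which each edge of each bond leads to at most one child. Give a tree the weight $x^\Sigma$. The total weight of nonempty trees hanging from a given edge is at most $1$. This follows by induction on depth from Lemma 2, since $\sum_{n\ge1}(Kx)^n(1+1)^n\le1$. Summing over the root bond gives at most $\Omega_{st}\sum_{n\ge1}(2Kx)^n\le4Kx\,\Omega_{st}$. ∎

**Claim 4.** *If $k\ge C_1(1+\Theta)$, with $C_1=C_1(b)$ large enough, then (2) has a solution with $\mathbb E(\alpha-1)^2+\mathbb E(\beta-1)^2\le C\Theta/k$.*

*Proof.* Put $\delta=6(b/(1+b))^k$ and $\eta_e=\mathbb P(X_e\in\{0,k\})\le\delta/3$. Close $e$ if $X_e\in\{0,k\}$. Otherwise close it with probability $(\delta-\eta_e)/(1-\eta_e)$, using fresh randomness. In the resulting configuration $\omega$, edges are closed independently with probability $\delta$.

Let $P_e$ be the law of $X_e$, and let $Q_e$ be its law given that $e$ is open. Thus $Q_e$ is $P_e$ conditioned on $\{1,\dots,k-1\}$. Define
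$$\chi_e=\frac{\mathbf 1\{e\text{ closed}\}-\delta}{\sqrt{\delta(1-\delta)}},\qquad \psi_e^0=\mathbb E[\chi_e\mid X_e],\qquad \psi_e^\pm=\frac{Q_e(X_e\mp1)-Q_e(X_e)}{P_e(X_e)} .$$
All of these have mean zero, and
$$\mathbb E(\psi_e^0)^2=\frac{\eta_e(1-\delta)}{\delta(1-\eta_e)}\le\frac13 .$$

Write $P_e=\operatorname{Bin}(k,p)$, so that $P_e(x-1)/P_e(x)=x(1-p)/((k-x+1)p)$. This gives $|\psi_e^\pm|\le Ck$ always. It gives $|\psi_e^\pm|\le C(1+|X_e-kp|)/k$ when $|X_e-kp|\le\frac k2\min\{p,1-p\}$, an event that fails with probability at most $2e^{-ck}$. Hence $3\,\mathbb E(\psi_e^\pm)^2\le r:=C/k$.

Call $\omega$ *good* if some open core contains $s$. By Claims 2 and 3, and for $C_1$ large,
$$\mathbb P(\text{bad})\le8K\delta^{1/4}\Omega\le\Theta/k .$$
For good $\omega$, choose such a core and give its edges resistance $r$. This network has $\epsilon\le r(64\Theta+1)\le2^{-34}$. Let $W_\omega$ be the representation of $s$ given by Theorem 1. For bad $\omega$, put $W_\omega=0$. Then
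$$\mathbb E\|W_\omega-1\|^2\le64r\Theta+\mathbb P(\text{bad})\le C\Theta/k.\tag{3}$$

For a set $A$ of oriented edges, let $\psi_A=\prod_{e\in A}\psi_e^{\pm}$. The sign is $+$ when the orientation agrees with the one defining $X_e$. Put $\alpha=\mathbb P(\text{good}\mid X)$ and
$$\beta=\sum_A\ \sum_{S\subset E\setminus A}\mathbb E\Big[W_\omega(A)\prod_{e\in S}\chi_e\Big]\ \psi_A\prod_{e\in S}\psi_e^0,$$
where $E\setminus A$ denotes the edges used by $A$ in neither orientation.

To verify (2), start from
$$\mathbf 1\{\omega\text{ good}\}\,\frac{z_s}{z_t}=\sum_AW_\omega(A)\prod_{(p,q)\in A}\Big(\frac{z_p}{z_q}-1\Big).$$
Multiply by $\mathbb E[z^d\mid\omega]$, which factors over the edges. An edge $e\in A$ is open, and its multiplier turns the generating function of $Q_e$ into that of $\psi_e^\pm P_e$. For any other edge, the law of $X_e$ given $\omega$ is $(1+\chi_e\psi_e^0)P_e$. Expanding these products and averaging over $\omega$ gives (2).

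On each edge, the Gram matrix of $(1,\psi_e^0,\psi_e^+,\psi_e^-)$ is at most $\operatorname{diag}(1,1,r,r)$ in the semidefinite order. This bound passes to tensor products. Together with Bessel's inequality for the orthonormal functions $\prod_{e\in S}\chi_e$, it gives
$$\mathbb E(\beta-1)^2\le\sum_Ar^{|A|}\sum_{S\subset E\setminus A}\Big(\mathbb E\Big[(W_\omega-1)(A)\prod_{e\in S}\chi_e\Big]\Big)^2\le\mathbb E\|W_\omega-1\|^2 .$$
Finally, $\mathbb E(\alpha-1)^2\le\mathbb P(\text{bad})$. The claim follows from (3). ∎

Claims 1 and 4 prove the theorem for $k\ge C_1(1+\Theta)$. If $2C_1\le k<C_1(1+\Theta)$, then $\Theta/k\ge1/(2C_1)$ and clipping gives the bound. ∎

We record three consequences.

1. *Normalized weight error.* Fix $t$, normalize $w_t=1$, and put $\hat w_s=e^{\hat\theta_{st}}$. Then $\mathbb E\|\hat w-w\|^2/\|w\|^2\le C\Theta/k$. This is the error measure of [1].

2. *Lower bound.* Let $g$ be the voltage with $g_s=1$ and $g_t=0$, and let $\rho=\min\{\log b,\sqrt{\Omega_{st}/k}\}$. The weights $\mathbf 1$ and $e^{\rho g}$ give data with Kullback–Leibler divergence at most $k\rho^2/(8\Omega_{st})\le1/8$. By the two-point method, every estimator of $\theta_{st}$ has worst-case mean square error at least $c\min\{1,\Omega_{st}/k\}$.

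3. *The critical dimension.* Suppose the degrees are bounded and $\Phi(n)\ge c_0n^{1-1/D}$ for some fixed real $D>2$. Then $\Theta=O(1)$, while $\Omega_{st}\ge1/\deg s$. So the minimax error is of order $1/k$ for all $s\ne t$ and all $k\ge1$, uniformly in $N$. In particular, the upper bound conjectured in [3] holds for BTL on these graphs at every sample size. On the square grid, $\Omega\asymp\Theta\asymp\log N$, so the hypothesis $D>2$ cannot be weakened to $D=2$.

## 5. Remarks and Extensions

1. ***Point counts.*** Suppose that $i$ scores $X_{ij}\sim\operatorname{Poisson}(\mu_{ij})$ points against each neighbor $j$, independently, where $\mu_{ij}=k\sqrt{w_i/w_j}$. Given the total on an edge, the points are BTL comparisons. Let $d_i=\sum_j(X_{ij}-X_{ji})$, and let $P_{\mathbf 1}$ be the law of $d$ for equal weights. Define $\hat\theta_{st}$ by clipping $2\log[P_{\mathbf 1}(d-\mathbf e_s+\mathbf e_t)/P_{\mathbf 1}(d)]$ as before.

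   **Theorem 3.** *In this model, on every connected graph and for every $k\ge C_b(1+\Omega)$,*
   $$\mathbb E(\hat\theta_{st}-\theta_{st})^2\le C_b\,\Omega_{st}/k .$$

   *Proof.* Apply Theorem 1 to $G$ with $r=\sqrt b/k$. Let $\alpha=1$, and let $\beta$ be $W$ evaluated at $\xi_{ij}=X_{ij}/\mu_{ij}-1$. These variables are independent and centered, with variance at most $r$. Hence $\mathbb E(\beta-1)^2\le2r\Omega_{st}$. The Poisson identity $\mathbb E[XU^X]=\mu U\,\mathbb E[U^X]$ gives (2). Since $P(d)\propto P_{\mathbf 1}(d)w^{d/2}$, the unclipped estimator equals $\theta_{st}+2\log\Lambda$, and the proof of Claim 1 applies. ∎

   The two-point argument above shows that this order is optimal for every pair.

2. ***Additional comparisons.*** Identity (2) survives multiplication by the generating function of independent extra wins. So on any larger fixed design, estimator (1) obeys the bound of Theorem 2 for the best connected subgraph that contains $s,t$ and has $k$ comparisons on each edge.

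3. ***Resistance in place of isoperimetry.*** Isoperimetry enters only through Claim 2. Thus Theorem 2 also holds with $\Theta$ replaced by the largest resistance within any core. We leave open whether it holds with $\Omega$.

## 6. Conclusions

On bounded-degree graphs of isoperimetric dimension greater than two, distant items can be compared as accurately as neighbors, up to a constant, at every sample size. The growth of $k$ with $N$ in earlier guarantees is therefore unnecessary for mean square error. Our constants are large, and the estimator relies on approximating permanents. It would be useful to have a local iteration, in the manner of [1], with the same guarantee.

## Appendix A. Proof of Theorem 1

Functions on $\Gamma$ are continuous and piecewise linear, with finitely many pieces. Let $\Delta g(x)$ be the sum of the outgoing slopes of $g$ at $x$. Integrals over $\Gamma$ are with respect to length. We write $\mathbb P_y,\mathbb E_y$ for Brownian motion on $\Gamma$ started at $y$, and omit the subscript when $y=t$. Set $\kappa=2^{28}$, so that $\kappa\epsilon\le1/64$.

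A *height* is a function $H$ with $\Delta H\ge0$ off $t$ and $\Delta H(t)\ge-1$. It is convex on each edge. By the maximum principle, each nonempty set $D_a=\{H>a\}$ is connected and contains $t$. For $a\ge\min H$, let $\tau_a$ be the first time at which $H\le a$, and let $x_a$ be the position at that time.

A level $a\in(\min H,H(t))$ is *regular* if it is not attained at a vertex or a break point of $H$. For a point $v$ at a regular level $a$, define:

- $I_v=|\nabla H(v)|>0$;
- $h_v(y)=\mathbb P_y(x_a=v)$;
- $j(v)$, the vertex reached from $v$ by moving in the direction of increasing $H$;
- $\mathcal V(H,v)$, the least squared norm of a representation of $j(v)$ that uses only edges contained in $D_a$.

The last quantity is finite, since such edges connect $j(v)$ to $t$. Integrals in $v$ run over points at regular levels, and $\int g(v)I_v\,dv=\int\sum_{H(v)=a}g(v)\,da$.

**Lemma 3.** *Let $\min H\le a_0<H(y)$, and let $g\ge0$ be harmonic in $D_{a_0}$. Then*
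$$\int_{a_0<H(v)<H(y)}g(v)h_v(y)^2\,dv\le2\epsilon\,g(y).$$

*Proof.* The resistance from a point $z$ to $\{H\le a\}$ is at most $\epsilon$ and decreases in $a$. The derivative of effective resistance with respect to a resistor is the square of its current, and the current at $v$ is $h_v(z)$. So at a regular level the rate of decrease is $\sum_{H(v)=a}h_v(z)^2/I_v$. Integrating gives Hadamard's bound
$$\int_{H(v)<H(z)}h_v(z)^2\,dv\le\epsilon .$$

For $\lambda>0$, let $\pi$ be the hitting distribution of $\{g\ge\lambda\}$ from $y$, up to time $\tau_{a_0}$. It has finite support and mass at most $\min\{1,g(y)/\lambda\}$. For almost every $v$ in the range of integration with $g(v)\ge\lambda$, the Markov property gives
$$h_v(y)\le\sum_{z:\,H(z)>H(v)}\pi(z)h_v(z).$$
By Minkowski's inequality, the integral of $h_v(y)^2$ over these $v$ is at most $\epsilon\min\{1,g(y)/\lambda\}^2$. Now integrate over $\lambda$. ∎

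For regular $a$ and $a<a'<H(t)$, define the random variable
$$n(a,a')=\min\Big\{\frac{h_{x_a}(x_{a'})}{I_{x_a}},\ \frac{2\epsilon}{a'-a}\Big\},$$
and put $n=0$ otherwise. For $\ell\in2^{\mathbb Z}$, let
$$\gamma_\ell(a)=\frac1\ell\int_{a+\ell/2}^{a+\ell}\int_{a'+\ell/2}^{a'+\ell}n(a',a'')\,da''\,da',\qquad B_\ell=\sum_{\ell'>\ell}\gamma_{\ell'},\qquad B=\sum_{\ell'}\gamma_{\ell'} .$$
Their values at $a$ are determined by the path up to $\tau_a$. The inner integral is at most $2\epsilon$, so $\gamma_\ell$ is $(2\epsilon/\ell)$-Lipschitz. Hence
$$|B_\ell(a)-B_\ell(a')|\le2\epsilon|a-a'|/\ell.\tag{4}$$

**Lemma 4.** *Let $\min H\le a_0<H(t)$. Conditionally on the path before $\tau_{a_0+3\ell}$ and after $\tau_{a_0}$, the expectation of*
$$\frac1\ell\int_{a_0}^{a_0+\ell}e^{\kappa(B(a)-B_\ell(a))}\,da$$
*is at most $3/2$.*

*Proof.* Write $\mathbb E'$ for the conditional expectation. The future enters only through the exit point $z=x_{a_0}$. Put $g(y)=\mathbb P_y(x_{a_0}=z)$. Let $a_0<a'<a''\le a_0+3\ell$ with $a''<H(t)$. Given also the path up to $\tau_{a''}$, the probability that $x_{a'}=v$ is $h_v(x_{a''})g(v)/g(x_{a''})$. Lemma 3 therefore gives
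$$\mathbb E'\Big[\int_{a_0}^{a''}n(a',a'')\,da'\ \Big|\ \text{path up to }\tau_{a''}\Big]\le2\epsilon.\tag{5}$$
For $a''\ge H(t)$ this is trivial.

Choose $a$ uniformly in $[a_0,a_0+\ell]$, independently of the path. For $i\ge0$, let $J_i$ be the dyadic subinterval of length $\ell_i=2^{-i}\ell$ that contains $a$. Put $c_i=\sup J_i+2\ell_i$. Let $\mathcal G_i$ be generated by $J_i$ and the path up to $\tau_{c_i}$. This is a filtration. With $p_i=\inf J_{i+2}$, set
$$Y_i=\frac1{\ell_i}\int_{p_i+\ell_i/2}^{p_i+5\ell_i/4}\int_{a'+\ell_i/2}^{a'+\ell_i}n(a',a'')\,da''\,da' .$$
Then $\gamma_{\ell_i}(a)\le Y_i\le3\epsilon/2$. Since $c_{i+3}\le p_i+\ell_i/2$, the variable $Y_i$ is $\mathcal G_{i+3}$-measurable.

Fix $m\le i$ and average over $a\in J_m$. A given $a'$ lies in the range of integration of $Y_i$ with probability at most $\ell_i/\ell_m$. The ranges of $a''-a'$ are disjoint for different $i$. So (5) gives
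$$\mathbb E'\Big[\sum_{i\ge m}Y_i\ \Big|\ \mathcal G_m\Big]\le\frac1{\ell_m}\,\mathbb E'\Big[\iint_{\inf J_m<a'<a''<c_m}n\ \Big|\ \mathcal G_m\Big]\le6\epsilon .$$
Adding three terms, $\mathbb E'[\sum_{i\ge m}Y_i\mid\mathcal G_{m+3}]\le11\epsilon$. Conditioning successively, from the largest index down, yields
$$\mathbb E'\Big(\sum_iY_i\Big)^q\le q!\sum_{i_1\le\dots\le i_q}\mathbb E'[Y_{i_1}\cdots Y_{i_q}]\le q!\,(11\epsilon)^q .$$
Thus $\mathbb E'e^{\kappa\sum_iY_i}\le(1-11\kappa\epsilon)^{-1}\le3/2$. ∎

We next construct the flows. Fix $v$ at a regular level $a$. Let $\sigma=\Delta H/(H-a)$ on $D_a\setminus\{t\}$, and let $\sigma(t)=0$. Let $u$ solve $\Delta u=\sigma u$ in $D_a$, with boundary value $1$ at $v$ and $0$ elsewhere. Since $\sigma\ge0$, the function $u$ is subharmonic and $0<u\le h_v$ in $D_a$. Put
$$F=u\nabla H-(H-a)\nabla u .$$

**Lemma 5.** *On the edges contained in $D_a$, $F/I_v$ is a unit flow from $j(v)$ to $t$. Moreover, $I_v\le\mathbb P(x_a=v)$. If $a'$ is regular, $a<a'<a''<H(t)$ and $H(y)=a''$, then*
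$$u(y)^2\le I_v\,\mathbb E_y[\,n(a',a'');\ x_a=v\,].\tag{6}$$

*Proof.* The divergence $u\Delta H-(H-a)\Delta u$ vanishes off $t$. The inward flux at the boundary is $I_v$ at $v$ and zero elsewhere. This proves the first assertion. With $m=-\Delta H(t)\le1$, conservation gives $I_v=m\,u(t)\le h_v(t)$, which is the second.

Let $\phi$ solve $\Delta\phi=\sigma\phi-\mathbf 1_y$ in $D_a$ with zero boundary values. Then $\phi(y)\le\epsilon$. Conservation for $\phi\nabla H-(H-a)\nabla\phi$ gives $m\phi(t)=a''-a$. The maximum principle gives $u\ge u(y)\phi/\phi(y)$. Evaluating at $t$, we obtain
$$u(y)/I_v\le\epsilon/(a''-a)=:L .$$

In the following sums, $v'$ runs over level $a'$, and $\partial u$ is the slope into $D_{a'}$. Subharmonicity gives $\sum\partial u(v')\le0$. The flux of $F$ through this level is $I_v$, so
$$\sum u(v')I_{v'}=I_v+(a'-a)\sum\partial u(v')\le I_v .$$
Thus $\pi(v')=u(v')I_{v'}/I_v$ has mass at most one. Subharmonicity also gives
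$$u(y)/I_v\le\sum\pi(v')\,h_{v'}(y)/I_{v'} .$$

Let $\varphi(x)=x^2$ on $[0,L]$ and $\varphi(x)=2Lx-L^2$ for $x>L$. This function is convex and increasing, vanishes at $0$, and is at most $x\min\{x,2L\}$. Jensen's inequality and $u\le h_v$ give
$$u(y)^2\le I_v\sum h_{v'}(y)\,h_v(v')\min\{h_{v'}(y)/I_{v'},\,2L\}.$$
Here $h_{v'}(y)h_v(v')=\mathbb P_y(x_{a'}=v',\,x_a=v)$, and $L\le\epsilon/(a''-a')$. This proves (6). ∎

**Lemma 6.** *For every height $H$ and every point $v$ at a regular level $a$,*
$$I_v\,\mathcal V(H,v)\le\mathbb E[\,e^{\kappa B(a)};\ x_a=v\,].$$

*Proof.* We induct on the number of edges contained in $D_a$, for all heights at once. If there are none, then $j(v)=t$ and $\mathcal V=1$, so Lemma 5 suffices.

*Step 1: new heights.* For $\ell,\lambda\in2^{\mathbb Z}$ and $i\in\{1,2\}$, define
$$Q_{\ell,\lambda}=\{4\ell<H-a\le8\ell,\ \ \lambda/2<u\le\lambda\},$$
$$\Psi=\Psi_{\ell,\lambda,i}=\max\Big\{0,\ \tfrac12\Big(H-a-\frac{i\ell}{\lambda}u\Big),\ H-a-8\ell\Big\},$$
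with $\Psi=0$ outside $D_a$. The sets $Q_{\ell,\lambda}$ partition $D_a$.

Off $t$, the middle entry has Laplacian equal to $\sigma$ times itself, so it is subharmonic wherever it is nonnegative. At $t$, every entry has Laplacian at least $-1$. Hence $\Psi$ is a height. We mark its associated objects with a superscript $\Psi$. Directly from the definition:

- (a) Near $Q_{\ell,\lambda}$, $\Psi$ equals the middle entry. On $Q_{\ell,\lambda}$ we have $\ell<\Psi<4\ell$.
- (b) $\Psi\le\ell$ wherever $H\le a+2\ell$.
- (c) $\Psi=0$ on $Q_{\ell,\lambda'}$ whenever $\lambda'\ge16\lambda$.
- (d) For $c\ge8\ell$, we have $\{\Psi>c\}=\{H>a+8\ell+c\}$.

On $Q_{\ell,\lambda}$, write $g_i=\nabla\Psi_{\ell,\lambda,i}$. Then $\nabla H=4g_1-2g_2$ and $\ell\nabla u=2\lambda(g_1-g_2)$. Therefore
$$|F|\le\lambda|\nabla H|+8\ell|\nabla u|\le38\lambda\max\{|g_1|,|g_2|\}.$$
Label each point by its pair $(\ell,\lambda)$ and a maximizing $i$.

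*Step 2: orthogonality.* Let $e\subset D_a$ be an edge with $F\ne0$. Almost every $y\in e$ lies at a regular level of the height $\Psi$ given by its label. Choose such a point $y_e$ minimizing $\mathcal V(\Psi,y)$, which takes finitely many values. Let $W_e$ attain this minimum. It represents an endpoint of $e$ and uses only edges inside $\{\Psi>\Psi(y_e)\}$. This set lies in $D_a$ and does not contain $e$.

Group the edges by $i$, by $\log_2\ell$ modulo $2$, and by $\log_2\lambda$ modulo $4$. Consider two edges in one group.

- If their values of $\ell$ differ, then by (b) the representation with the larger $\ell$ avoids the other edge.
- If only their values of $\lambda$ differ, then by (c) the representation with the smaller $\lambda$ avoids the other edge.
- If their labels agree, the representation with the larger $\Psi(y_e)$ avoids the other edge. In a tie, both do.

Lemma 1, with $16$ groups, now gives
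$$\mathcal V(H,v)\le1+\frac{2^{15}}{I_v^2}\sum_{\ell,\lambda,i}S_{\ell,\lambda,i},\qquad S_{\ell,\lambda,i}=\int_{Q'_{\ell,\lambda}}\lambda^2|\nabla\Psi|^2\,\mathcal V(\Psi,y)\,dy.\tag{7}$$
Here $Q'_{\ell,\lambda}$ is the part of $Q_{\ell,\lambda}$ on edges contained in $D_a$. The induction hypothesis applies to these pairs $(\Psi,y)$, since their domains contain fewer edges. Only scales with $a+4\ell<H(t)$ contribute.

*Step 3: returning to the original height.* Let $\zeta_\lambda=4\lambda(u-\lambda/4)_+$. This function is subharmonic in $D_a$ and at least $\lambda^2$ on $Q_{\ell,\lambda}$. Also, $\sum_\lambda\zeta_\lambda\le32u^2$.

Fix $a''\in(a,a+2\ell]$. By (b), $\tau^\Psi_\ell\le\tau_{a''}$. The induction hypothesis, (a) and optional stopping give
$$S_{\ell,\lambda,i}\le\int_\ell^{5\ell}\mathbb E\big[\zeta_\lambda(x_c^\Psi)\,e^{\kappa B^\Psi(c)}\big]dc\le\mathbb E\Big[\zeta_\lambda(x_{a''})\int_\ell^{5\ell}e^{\kappa B^\Psi(c)}\,dc\Big].$$
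For $c\in[\ell,5\ell]$, (4) and (d) give
$$B^\Psi_{4\ell}(c)\le B^\Psi_{4\ell}(13\ell)+6\epsilon=B_{4\ell}(a+21\ell)+6\epsilon .$$

Put $Z=e^{\kappa B_{4\ell}(a+21\ell)}$. It is determined by the path before $\tau^\Psi_{13\ell}$, whereas $x_{a''}$ is determined by the path after $\tau^\Psi_\ell$. Apply Lemma 4 to $\Psi$, with $a_0=\ell$ and scale $4\ell$. Since $e^{6\kappa\epsilon}\le2$, we get $S_{\ell,\lambda,i}\le16\ell\,\mathbb E[\zeta_\lambda(x_{a''})Z]$.

Sum over $\lambda$ and $i$, and apply (6) at time $\tau_{a''}$. For every regular $a'\in(a,a'')$,
$$\sum_{\lambda,i}S_{\ell,\lambda,i}\le2^{10}\ell\,\mathbb E[u(x_{a''})^2Z]\le2^{10}\ell\,I_v\,\mathbb E[\,n(a',a'')Z;\ x_a=v\,].$$
Average $(a',a'')$ over the region defining $\gamma_\ell(a)$, which has area $\ell^2/4$. By (4), $Z\le e^{11\kappa\epsilon}e^{\kappa B_\ell(a)}\le2e^{\kappa B_\ell(a)}$. Hence
$$\sum_{\lambda,i}S_{\ell,\lambda,i}\le2^{13}I_v\,\mathbb E[\,\gamma_\ell(a)e^{\kappa B_\ell(a)};\ x_a=v\,].$$

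*Step 4: summing the scales.* Insert this bound in (7), and use $I_v\le\mathbb P(x_a=v)$:
$$I_v\mathcal V(H,v)\le\mathbb E\Big[1+\sum_\ell\kappa\gamma_\ell(a)e^{\kappa B_\ell(a)};\ x_a=v\Big].$$
Since $\kappa\gamma_\ell e^{\kappa B_\ell}\le e^{\kappa B_{\ell/2}}-e^{\kappa B_\ell}$, the sum telescopes to at most $e^{\kappa B(a)}-1$. ∎

To prove Theorem 1, let $s\ne t$, and take the height with $\Delta H=\mathbf 1_s-\mathbf 1_t$ and $H(s)=0$. Then $H(t)=R:=R(s,t)$, and $\nabla H$ is a unit flow from $s$ to $t$. On each edge carrying flow, choose a point minimizing $\mathcal V(H,\cdot)$. Ordering these points by height shows that Lemma 1 applies with one group. By Lemma 6,
$$\|W\|^2-1\le\int I_v^2\,\mathcal V(H,v)\,dv\le\int_0^R\mathbb E\,e^{\kappa B(a)}\,da .$$
Choose $\ell\in2^{\mathbb Z}$ with $R\le\ell<2R$. Then $B_\ell(a)=0$ for $a\ge0$. Lemma 4 gives $\int_0^\ell\mathbb E(e^{\kappa B(a)}-1)\,da\le\ell/2\le R$. The integrand is nonnegative, so $\|W\|^2-1\le2R$. ∎

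## Appendix B. Proof of Lemma 2

The cut estimate below follows the idea of [14]. Let $\mathcal T$ denote the weighted number of spanning trees. Suppose that $A$ is a set of $m\ge1$ edges and that $G'=G-A$ is connected. We show that
$$\mathcal T(G)\le K^m\,\mathcal T(G').\tag{8}$$

Let $U$ be the set of endpoints of $A$, and put $q=|U|-1\le2m$. Let $L'$ be the Schur complement onto $U$ of the Laplacian of $G'$, and let $L_A$ be the Laplacian of $A$. Then
$$\mathcal T(G)/\mathcal T(G')=\mathcal T(L'+L_A)/\mathcal T(L').$$
By the matrix-tree theorem, this ratio can only increase when the weights of $L'$ are lowered.

Every cut of $L'$ has weight at least $\nu=1/(9(1+\Omega))$. Indeed, the weight of a cut is the energy in $G'$ of the harmonic extension $g$ of its indicator. If this energy is below $1/9$, every increment of $g$ in $G'$ is below $1/3$. Some vertex then has $g\in[1/3,2/3]$. The function $\min\{g,1-g\}$ vanishes on $U$, so its energy in $G$ is at most that of $g$ in $G'$. That energy is also at least $1/(9\Omega)$.

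Lower the weights, keeping every cut at least $\nu$, until each remaining edge lies in a cut of weight exactly $\nu$. Call the result $L''$. Refining a partition of $U$ by such cuts covers all edges in at most $q$ steps, so $L''$ has total weight at most $\nu q$. The arithmetic–geometric mean inequality gives
$$\mathcal T(L''+L_A)\le(2\nu+2m/q)^q\le e^{2m}.$$

In any network whose cuts all have weight at least $\nu$, Foster's identity supplies two vertices at resistance at most $2/\nu$. Identifying them multiplies $\mathcal T$ by that resistance and preserves the cut condition. By induction, $\mathcal T(L'')\ge(\nu/2)^q$. Since $(2e/\nu)^2\le K$, this proves (8).

For a bond $\partial S$ of size $n$, let $A$ consist of all but one of its edges. Then (8) gives $\mathcal T(G[S])\,\mathcal T(G[V\setminus S])\ge K^{-n}\mathcal T(G)$, which is also clear for $n=1$. By Kirchhoff's formula, the left side sums to $\Omega_{st}\mathcal T(G)$ over all bonds separating $s$ from $t$. This proves the count. The last assertion follows because adjacent vertices have resistance at most $1$. ∎
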